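# On the Price of Not Knowing the Tolerance in Global Optimization of Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timonov's modification of Piyavskii's algorithm places evaluation points according to the tolerance $\varepsilon$, whereas the original algorithm uses $\varepsilon$ only to stop. We ask how much advance knowledge of $\varepsilon$ can save. Let $n_B$ be the least number of evaluations which prove $\varepsilon$-optimality on a cube, and assume that the Lipschitz constant is strictly overestimated. It is shown that, for every function, norm, dimension $d$ and $\eta>0$, one sequence of points, depending on the function, serves all tolerances with $(e+\eta)n_B+O(1)$ evaluations. The factor $e$ cannot be lowered for the maximum norm in any dimension $d\ge2$, nor uniformly in $d$ for the Euclidean norm. If the function also has a Hölder continuous gradient, and a partial derivative which vanishes at some global maximizer, the same asymptotic factor is reached by an algorithm which knows neither the function nor $\varepsilon$. On this class, the infimum of the asymptotic ratios of such algorithms is exactly $e$ for the maximum norm and $d\ge 2$, and exactly $1/\ln2$ for $d=1$.

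**Key words.** Global optimization, Lipschitz function, certificate, anytime algorithm.

## 1. Introduction

The problem studied in this paper is

$$\max_{x\in X}f(x),\qquad X=[0,1]^d, \tag{1}$$

where $f$ is accessible only through its values and is known to satisfy

$$\forall x,y\in X\quad |f(x)-f(y)|\le L\|x-y\| \tag{2}$$

for a given norm and a given constant $L$.

Evaluating $f$ on a finite set $S$ yields a best value $f_{\rm opt}$ and an upper bound $F(x)=\min_{p\in S}\{f(p)+L\|x-p\|\}$. We call $S$ an *$\varepsilon$-certificate* if $\max F-f_{\rm opt}\le\varepsilon$. Let $n_B(\varepsilon)$ be the least size of an $\varepsilon$-certificate for $f$, and $n_A(\varepsilon)$ the number of evaluations after which an algorithm $A$ first has one.

The algorithm of Piyavskii [12] and Shubert [14] always evaluates $f$ at a maximizer of $F$. Its sequence of points does not depend on $\varepsilon$. We call such an algorithm *tolerance-free*: it can be interrupted at any time, and resumed if more precision is wanted. Timonov [16] gives up this property and confines the points to a grid of mesh $2\varepsilon/L$. Hansen, Jaumard and Lu [5] report that this saves about 6% of the evaluations. Their explanation is that Piyavskii's algorithm overshoots the required precision by a factor of up to two. This raises a question about all algorithms: what is the unavoidable loss from not knowing $\varepsilon$?

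For $d=1$, Piyavskii's algorithm needs at most $4n_B+1$ evaluations [6], and a two-phase algorithm which uses $\varepsilon$ comes close to $n_B$ in experiments [7]. For general $d$, Bachoc, Cesari and Gerchinovitz [1] and Zhao [17] estimate the necessary number of evaluations, up to factors which depend on $d$ and on the overestimation of the Lipschitz constant. Such factors can be large. On a constant function, with the maximum norm, Piyavskii's algorithm may run through the dyadic grids and lose a factor $2^d$.

More is known for constant functions. On an interval the least loss is $1/\ln2$, by results of de Bruijn and Erdős [3] and Niederreiter [11, Chapter 6]. Niederreiter's sequence for the maximum norm loses $(1/\ln 2)^d$. For any norm, greedy sequences are within a factor 2 of the optimal covering radius; see Pronzato and Zhigljavsky [13].

Let $\mathcal L_\kappa$ be the class of functions which satisfy (2) with $\kappa L$ in place of $L$. We always assume $0<\kappa<1$. In Section 2 we show that every $f\in\mathcal L_\kappa$ has a sequence of evaluation points which loses at most a factor $e+\eta$, up to an additive constant, whatever the norm and the dimension. Like $n_B$, this sequence depends on $f$. In Section 3 we show that $e$ is best possible. For the maximum norm, linear functions of two variables already force it. For the Euclidean norm, nonsmooth functions force it as $d\to\infty$. In Section 4 we reach the factor $e+\eta$ without knowing $f$, for smooth functions apart from a case of logarithmic complexity. In Section 5 we show that the corresponding univariate constant is $1/\ln 2$. Only function evaluations are counted, and no claim is made about other computations.

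The number $e$ comes from geometric bids with a random offset, as in the online bidding problem of Chrobak, Kenyon, Noga and Young [2]. Our sequences are deterministic because different parts of $X$ use different offsets. To divide $X$ we use geometric separators, following Miller, Teng, Thurston and Vavasis [10] and Smith and Wormald [15]. The idea of first approximating $f$ and then imitating a best certificate is taken from [7].

## 2. Nested Certificates

From now on $L=1$. Let $f^*=\max f$, $g=f^*-f$ and $r=r_\varepsilon=g+\varepsilon$. A *ball* is a set $B(p,\rho)=\{x\in X:\|x-p\|\le\rho\}$ with $p\in X$. The *multiplicity* of a family of balls is the largest number of its members with a common point. Its *components* are those of its intersection graph. The letter $C$ denotes constants independent of $\varepsilon$.

A set $S$ is an $\varepsilon$-certificate exactly when the balls $B(p,f_{\rm opt}+\varepsilon-f(p))$, $p\in S$, cover $X$. Let $N(\varepsilon)$ be the least number of balls $B(p,r(p))$ which cover $X$. Since a maximizer can be added to their centres,

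$$N(\varepsilon)\le n_B(\varepsilon)\le N(\varepsilon)+1 .$$

For $f\in\mathcal L_\kappa$ we also have

$$x\in B(p,r(p))\ \Longrightarrow\ (1-\kappa)r(p)\le r(x)\le2r(p). \tag{3}$$

THEOREM 1. *Let $\eta>0$. For every $f\in\mathcal L_\kappa$ there is a sequence of points such that, for all $\varepsilon>0$, an initial segment of length at most $(e+\eta)n_B(\varepsilon)+C$ is an $\varepsilon$-certificate. The constant $C$ depends only on $\eta$, $\kappa$, $d$ and the norm.*

The proof rests on three lemmas.

LEMMA 1. *Let $f\in\mathcal L_\kappa$, and let $\rho$ be a function with $r/2\le\rho\le r$. A cover of $X$ by the least possible number of balls $B(p,\rho(p))$ has multiplicity at most a constant $P=P(\kappa,d)$.*

*Proof.* Let $U$ be the union of the balls which contain $x$. By (3), $U\subset B(x,2r(x)/(1-\kappa))$, and $\rho\ge t=(1-\kappa)r(x)/4$ on $U$. A maximal $t$-separated subset of $U$ has a bounded number $P$ of points, and their balls cover $U$. By minimality, at most $P$ balls contain $x$. □

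The next lemma is a standard consequence of separator theorems, obtained by the recursion of Lipton and Tarjan [9]. We give a proof along the lines of [15].

LEMMA 2. *For all $P$ and $\gamma>0$ there is an $m$ with the following property. From any family of $n$ balls of positive radius and multiplicity at most $P$, one can delete at most $\gamma n$ balls so that each remaining component has at most $m$ members.*

*Proof.* Cubes are axis-parallel, and diameters are taken in the maximum norm. Let $n>2\cdot3^dP$, and let $Q$ be a smallest cube containing at least $n/(2\cdot3^d)$ centres. Its side $a$ is positive. Let $Q_u$ be the concentric cube of side $ua$. The cube $Q_2$ is a union of $3^d$ cubes smaller than $Q$, so it contains fewer than $n/2$ centres.

Put $\delta=n^{-1/(d+1)}$. Every ball is convex and has volume at least $C^{-1}(\text{diameter})^d$. Thus a ball of diameter at least $\delta a$ which meets $Q_2$ has volume at least $C^{-1}(\delta a)^d$ inside $Q_4$. There are at most $CP\delta^{-d}$ such balls. If $u$ is uniform on $[1,2]$, a smaller ball meets $\partial Q_u$ with probability at most $2\delta$. Hence some $\partial Q_u$ meets at most $Cn^{d/(d+1)}$ balls. Deleting them leaves an inner and an outer family which do not meet. Each has at most $(1-3^{-d}/2)n$ members.

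Repeat this on every family with more than $m$ members, and charge the deletions equally to the members of the family being split. The families containing a given ball decrease geometrically in size. Its total charge is therefore at most $Cm^{-1/(d+1)}$, which is below $\gamma$ for large $m$. □

We now show that it is enough to keep about one $J$th of each of a growing sequence of covers.

LEMMA 3. *Let $J\ge2$ be an integer, and let $\mathcal B_0,\mathcal B_1,\ldots$ be finite covers of $X$ by balls of positive radius. Assume that, for $i\ge i_0$, $\mathcal B_i$ has multiplicity at most $P$ and at most $2e^{i/J}$ members. There is a rule which selects $\mathcal B'_i\subset\mathcal B_i$, using only $J$ and $\mathcal B_0,\ldots,\mathcal B_{i+2J^2}$, such that:*

(a) *any $J$ consecutive families $\mathcal B'_i$ together cover $X$;*

(b) *$|\mathcal B'_i|\le|\mathcal B_i|/J+6e^{i/J}/J^2$ for all $i\ge i_1$, where $i_1$ depends only on $i_0$, $J$, $P$, $d$ and the norm.*

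*Proof.* Put $T=J^2$ and $\Delta_b=e^{bJ}/T$. *Block $b$* consists of the indices $bT\le i<(b+1)T$. Let $\mathcal C_b$ be the disjoint union of the covers in blocks $b$ and $b+1$. Delete at most $\Delta_b$ of its balls so as to make the largest component as small as possible, and call the other balls *$b$-regular*. For $bT\ge i_0$, $\mathcal C_b$ has multiplicity at most $2TP$ and at most $4T^2e^{2J}\Delta_b$ members. By Lemma 2, the components then have at most $m$ members, with $m$ independent of $b$.

Label each component with an index of block $b$, in a way specified below. Let $\sigma_b(x)$ be the label of the component which covers $x$, or $bT$ if there is none. Call an index $i$ *due at $x$* if, for some $b$,

$$\sigma_b(x)\le i<\sigma_{b+1}(x)\quad\text{and}\quad i\equiv\sigma_b(x)\pmod J .$$

The first index due at $x$ lies in block 0, and successive ones differ by at most $J$.

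In block 0, select all balls. Let $i$ be in block $b\ge1$. If a ball of $\mathcal B_i$ is both $(b-1)$-regular and $b$-regular, then $i$ is due at all of its points or at none; select the ball in the first case. Select also every ball of $\mathcal B_i$ which is not regular in both senses. Then $\mathcal B'_i$ covers every point at which $i$ is due, and (a) follows.

The labels are chosen block by block. For $i$ in block $b\ge 1$, let $Y_i$ count the selected balls of $\mathcal B_i$ which are regular in both senses. For $i$ in block $b+1$, let $Z_i$ count the $b$-regular balls of $\mathcal B_i$ whose label is congruent to $i$. Fix the earlier labels, and suppose that those of block $b$ are independent and uniform. Then $\mathbb EZ_i\le|\mathcal B_i|/J$ in block $b+1$. For $i=bT+u$ in block $b$, the cases $\sigma_b\le i$ and $\sigma_b>i$ give

$$\mathbb EY_i\le\Big(\frac{u}{JT}+\frac1T\Big)|\mathcal B_i|+\Big(1-\frac uT\Big)Z_i ,$$

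where $Z_i$ is already fixed.

Each of these at most $2T$ counts is a sum of independent contributions of the components. Its variance is at most $m|\mathcal B_i|=O(\Delta_b)$. Choose the labels which minimize the largest excess of a count over its mean. By Chebyshev's inequality this excess is at most $\Delta_b$ for large $b$. Consequently, for $i$ in a late block $b$,

$$Z_i\le\frac{|\mathcal B_i|}J+\Delta_b,\qquad Y_i\le\frac{|\mathcal B_i|}J+\frac{|\mathcal B_i|}T+2\Delta_b .$$

At most $2\Delta_b$ other balls are selected. Since $\Delta_b\le e^{i/J}/T$, (b) follows. □

*Proof of Theorem 1.* Let $\varepsilon_i$ be the least tolerance with $N(\varepsilon_i)\le e^{i/J}$. It exists because a limit of covers of bounded size is a cover. It is positive because, by (3), a ball $B(p,g(p))$ of positive radius contains no maximizer, so that no finite cover exists for $\varepsilon=0$.

Let $\mathcal B_i$ be a cover realizing $N(\varepsilon_i)$. By Lemma 1, Lemma 3 applies with $i_0=0$. Our sequence consists of a maximizer of $f$, followed by the centres of $\mathcal B'_0,\mathcal B'_1,\ldots$ in this order.

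Given $\varepsilon$, put $i=\lceil J\ln N(\varepsilon)\rceil$. Then $\varepsilon_k\le\varepsilon$ for $k\ge i$. By (a), we have an $\varepsilon$-certificate once $\mathcal B'_{i+J-1}$ is exhausted. By (b), the number of points used is at most

$$C+\Big(1+\frac6J\Big)\frac1J\sum_{k<i+J}e^{k/J}\le C+\Big(1+\frac6J\Big)e^{1+i/J}\le C+\Big(1+\frac6J\Big)e^{1+1/J}N(\varepsilon). \tag{4}$$

It remains to take $J$ large. □

## 3. Lower Bounds

The bounds of this section hold even for algorithms which know $f$. They exploit evaluation points which are efficient at one tolerance and useless at a slightly smaller one. We call the facet $x_d=0$ the *floor*.

THEOREM 2. *Let $d\ge2$, take the maximum norm, and let $f(x)=-\kappa x_d$. Every tolerance-free algorithm satisfies*

$$\limsup_{\varepsilon\to0}\frac{n_A(\varepsilon)}{n_B(\varepsilon)}\ge\frac{\kappa^d}{1-\kappa+\kappa/e}. \tag{5}$$

*The right side tends to $e$ as $\kappa\to1$. The same bound holds for the expected number of evaluations of a randomized algorithm.*

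*Proof.* Put $s=d-1$ and $y=\varepsilon/(1-\kappa)$. At height $u$ we have $r=(1-\kappa)y+\kappa u$. The corresponding ball meets the floor exactly when $u\le y$.

Place layers of points at the heights $u_k=\min\{1,y(1-\kappa)^{-k}\}$, $k\ge 0$, until height 1 is reached. Layer $k$ is a regular grid of $\lceil1/(2\kappa u_k)\rceil^s$ points. Layer 0 covers the heights $[0,u_0]$, and layer $k$ covers $[u_{k-1},u_k]$. Summing over the $O(\ln(1/y))$ layers gives

$$n_B(\varepsilon)\le(1+o(1))\,\kappa^{-d}(2y)^{-s}. \tag{6}$$

Now write $n(y)=n_A(\varepsilon)$, and let $h_k$ be the height of the $k$th evaluation point. The floor must be covered, so by convexity of $t^s$,

$$1\le\sum_{k\le n(y),\ h_k\le y}\big[(1-\kappa)(2y)^s+\kappa(2h_k)^s\big].$$

Integrate against $s\,dy/y$ over an interval $[y_0,y_1]$. For $k\le n(y_0)$, let $b_k$ be the supremum of the $y\le y_1$ with $k\le n(y)$. The $k$th point contributes nothing if $h_k>b_k$. Otherwise, since $v\ln(1/v)\le1/e$, it contributes at most

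$$(1-\kappa)(2b_k)^s+\kappa(2h_k)^s\,s\ln(b_k/h_k)\le(1-\kappa+\kappa/e)(2b_k)^s .$$

Writing $(2b_k)^s=(2y_0)^s+\int_{y_0}^{b_k}(2y)^s\,s\,dy/y$ and summing, we obtain

$$s\ln\frac{y_1}{y_0}\le\Big(1-\kappa+\frac\kappa e\Big)\Big[n(y_0)(2y_0)^s+\int_{y_0}^{y_1}n(y)(2y)^s\,\frac{s\,dy}y\Big].$$

Suppose that $\mathbb E\,n(y)\le c(2y)^{-s}$ for all $y\le y_1$. Taking expectations and letting $y_0\to0$ gives $c\ge1/(1-\kappa+\kappa/e)$. With (6), this proves (5). □

This proof uses the flat faces of the unit ball. In high dimension the same loss occurs without them.

THEOREM 3. *Let $c<e$ and take the Euclidean norm. For every sufficiently large $d$ there is a $\kappa<1$ with the following property. For every $C$ there is an $f\in\mathcal L_\kappa$ on which no sequence of evaluation points achieves $n_A(\varepsilon)\le c\,n_B(\varepsilon)+C$ for all $\varepsilon$.*

*Proof.* Fix a large integer $J$, and put $T=J^2$ and $\eta=1/J$. As $\ln6/\ln2$ is irrational, the ratios of consecutive integers of the form $2^k6^l$ tend to 1. So there are such integers $s_1,\ldots,s_T$, and a number $V$, with

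$$v_j/(1+\eta)\le s_j\le v_j,\qquad\text{where } v_j=Ve^{-j/J}.$$

*A pattern on the floor.* Tile $\mathbb R^{d-1}$ by the product of $q=\lfloor(d-1)/2\rfloor$ tilings of the plane by regular hexagons of side 1. If $d$ is even, add as a factor the tiling of the line by unit intervals. Let $M$ be the set of vertices. There are $2^{-q}$ cells per vertex.

The vertices of the hexagonal tiling can be partitioned periodically into single vertices, into edges, or into hexagons. Hence, for large $d$ and each $j$, $M$ can be partitioned periodically into vertex sets of faces with $s_j$ vertices. We call these faces the *groups of rank $j$*. We may also assume $2^{-q}\le\eta/V$.

For a cell or group $G$, with centre $c_G$ and circumradius $\rho_G$, put $\pi_G(x)=\|x-c_G\|^2-\rho_G^2$. Checking each factor shows that $\pi_G$ is zero at the vertices of $G$ and at least 1 on the rest of $M$. If $G$ is a cell, $\pi_G<0$ on $G\setminus M$.

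Let $t_j=1/(2j)$ and $w_j=1/(2j+1)$. By periodicity and compactness there is an $a>0$ such that, for each $j\le T$, the open sets

$$\{\pi_G<t_j-w_j\}\ \ (G\text{ of rank }j),\qquad\{\pi_G<-a\}\ \ (G\text{ a cell}) \tag{7}$$

cover $\mathbb R^{d-1}$.

*The function.* We work on $[0,\Lambda]^d$, which is equivalent to $X$ by scaling. We choose in turn $h$ large, $H$ large, $\kappa$ close to 1, and $\Lambda$ large. Put

$$z_G=(c_G,h),\quad R_G^2=h^2+\rho_G^2-a\qquad\text{for a cell,}$$

$$z_G=(c_G,H),\quad R_G^2=H^2+\rho_G^2-w_i\qquad\text{for a group of rank }i,$$

and

$$f(x)=-\kappa\max\Big\{0,\ x_d-\frac h2,\ \max_G\big(R_G-\|x-z_G\|\big)\Big\}. \tag{8}$$

Then $f\in\mathcal L_\kappa$, and $f^*=0$ is attained on $M\times\{0\}$.

Let $\varepsilon_j=t_j/(2H)$. As $H\to\infty$, the ball with centre $z_G$ and radius $R_G+\varepsilon_j$ cuts the floor in

$$\{\pi_G\le t_j-w_i+o(1)\}\ \text{ for rank }i,\qquad\{\pi_G\le-a+o(1)\}\ \text{ for a cell.} \tag{9}$$

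Let $\mu$ be the number of points of $M$ in the floor.

*Small certificates.* We have $g(z_G)\ge\kappa R_G$. By (7), (9) and compactness, the balls $B(z_G,r_{\varepsilon_j}(z_G))$ of the cells and of the groups of rank $j$ cover the floor, except for a margin of bounded width. They also cover everything above the covered part, up to height $h$. The margin, up to that height, costs $O(\Lambda^{d-2})=o(\mu)$ further balls.

Above height $h$ we have $g\ge x_d/4$, so $C(d)(\Lambda/h)^{d-1}$ balls suffice there. This is at most $\eta\mu/V$ for large $h$. Therefore

$$n_B(\varepsilon_j)\le(1+4\eta)\mu/v_j. \tag{10}$$

*Cost of a sequence.* Consider a point $p$ and the term which attains the maximum in (8) at $p$. The ball $B(p,r_{\varepsilon_j}(p))$ has radius $\varepsilon_j$, or misses the floor, or lies within distance $R_G+\varepsilon_j$ of some $z_G$, with $G$ independent of $j$. By (9), there is thus an $i\le T$ such that this ball contains at most $v_i$ points of $M$ for $j\le i$, and none for $j>i$. (In the first case take $i=T$.)

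Put $n_j=n_A(\varepsilon_j)$ and $n_0=0$. Suppose that the position of $p$ in the sequence lies in $(n_{b-1},n_b]$. Summed over $j\ge b$, the number of points of $M$ covered by $p$ is at most

$$\max_{i\ge b}\,(i-b+1)v_i\le Je^{1/J-1}v_b .$$

All $\mu$ points must be covered for each $j$. If $n_j\le c'\mu/v_j$ for all $j\le T$, summation by parts gives

$$T\mu\le Je^{1/J-1}\sum_{b=1}^Tv_b(n_b-n_{b-1})\le Je^{1/J-1}c'\mu\,(T/J+1).$$

Hence $c'\ge e^{1-1/J}J/(J+1)$. For large $J$ this exceeds $c(1+4\eta)$. Since $\mu\to\infty$ with $\Lambda$ while $\kappa$ stays fixed, the theorem follows from (10). □

## 4. An Algorithm for Smooth Functions

Call a global maximizer *sharp* if no partial derivative of $f$ vanishes there. A sharp maximizer is a vertex of $X$, and $g$ grows linearly near it. Let $\mathcal S$ be the class of functions which belong to some $\mathcal L_\kappa$, have a Hölder continuous gradient, and have a global maximizer which is not sharp. The last condition excludes only functions with $n_B(\varepsilon)=O(\ln(1/\varepsilon))$.

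THEOREM 4. *For every dimension, norm and $\eta>0$ there is a deterministic tolerance-free algorithm $A$, using only $L$ and values of $f$, with the following properties. It stops for every $\varepsilon>0$ and every $f$ satisfying* (2). *For every $f\in\mathcal S$,*

$$\limsup_{\varepsilon\to0}\ n_A(\varepsilon)/n_B(\varepsilon)\le e+\eta .$$

We show that covers suitable for Lemma 3 can be learned at negligible cost. In the next three lemmas $f\in\mathcal S$ is fixed, $\alpha$ is the Hölder exponent of its gradient, and $N=N(\varepsilon)$. Let $D_\lambda$ be the number of dyadic subcubes $Q$ of $X$, of any side $h$, with $\min_Qr\le\lambda h$.

LEMMA 4. *As $\varepsilon\to0$, $\ln(1/\varepsilon)=o(N)$. Moreover $\limsup D_\lambda/N\le C\lambda$ for $\lambda=\frac12,\frac14,\ldots$, with $C$ independent of $\lambda$.*

*Proof.* From a maximizer which is not sharp there starts a segment of length $\varepsilon^{1/(1+\alpha)}$ on which $r\le C\varepsilon$. By (3), $N\ge C^{-1}\varepsilon^{-\alpha/(1+\alpha)}$. This gives the first claim.

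The cubes counted by $D_2$ form a finite tree. If such a cube has a child outside the tree, it contains a point with $h<r\le Ch$. It therefore meets a ball of an optimal cover whose radius is comparable with $h$. Each ball meets a bounded number of dyadic cubes of comparable size, so there are at most $CN$ such cubes. The other cubes of the tree are fewer than its leaves. Hence $D_2\le CN$.

Now let $z\in Q$ satisfy $r(z)\le\lambda h$. Fix an open neighbourhood of the sharp maximizers in which $g$ grows linearly. The case where $z$ lies in it accounts for boundedly many cubes of each size, hence for $O(\ln(1/\varepsilon))$ cubes.

Otherwise, if $h$ is below a threshold depending on $\lambda$, then $z$ is close to a maximizer which is not sharp, and $|\partial_if|\le\lambda$ on $Q$ for some $i$. Thus $r\le2\lambda h$ on the segment which crosses $Q$ through $z$ in the $i$th direction. This segment meets at least $1/\lambda$ subcubes of $Q$ of side $\lambda h$, all counted by $D_2$. Distinct cubes $Q$ give distinct subcubes. So $D_\lambda\le\lambda D_2+o(N)$. □

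LEMMA 5. *For every $\eta>0$ there is a $\delta>0$ such that, for all small $\varepsilon$, $X$ can be covered by at most $(1+\eta)N$ balls $B(p,(1-\delta)r(p))$.*

*Proof.* Take a cover realizing $N$. By Lemmas 1 and 2, delete at most $\gamma N$ balls so that the components have at most $m$ members. In each component choose a centre $p_0$ and put $\rho=r(p_0)$. By (3), there is a constant $K$, depending on $m$, such that all radii of the component lie in $[\rho/K,K\rho]$ and its union $U$ lies within maximum-norm distance $K\rho$ of $p_0$.

Delete the components with $\rho>\rho_0$, where $\rho_0\le1/(8K)$ is fixed below. By bounded multiplicity, they contain $O(1)$ balls. For every other component, define $z$ from $p_0$ by moving to 0 or 1 each coordinate which is within $2K\rho$ of that value.

Delete the component if $r(z)<\lambda\rho$. In that case $z$ lies in a cube counted by $D_\lambda$, with side in $[\rho,2\rho)$. By bounded multiplicity, each cube arises from a bounded number of components, independently of $\lambda$. By Lemma 4 we can fix $\lambda$ so that at most $\gamma N$ balls are deleted in this way.

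Fix $\nu>0$ with $\kappa(1+\nu)<1$. For a deleted ball with centre $p$, we have $r\ge(1-\kappa(1+\nu))r(p)$ on $B(p,(1+\nu)r(p))$. Cover this enlarged ball by at most $C_0$ balls $B(p',r(p')/2)$, where $C_0$ does not depend on $\gamma$. In each remaining component, replace every centre $p$ by $\Phi(p)$, where

$$\Phi(x)=z+(1-\tau)(x-z)$$

and $0<\tau\le1/2$ is small.

Let $x\in U$. By the choice of $z$, the point $x'=\Phi^{-1}(x)$ lies in $X$. Also $\|x-x'\|\le C\tau K\rho$. Two cases arise.

(a) $x'\notin U$. The last point of $U$ on the segment $[x,x']$ also lies in a ball outside the component. That ball was deleted at the first step. By (3), its radius is at least $(1-\kappa)\rho/(2K)$. Fix $\tau$ so small that the enlarged ball then contains $x$.

(b) $x'\in B(p,r(p))$ for a centre $p$ of the component. Then $\|x-\Phi(p)\|\le(1-\tau)r(p)$. By smoothness, if $\rho_0$ is small enough,

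$$r(\Phi(p))\ge(1-\tau)r(p)+\tau r(z)-C(K\rho)^{1+\alpha}\ge(1-\tau)r(p)+\tau\lambda\rho/2 .$$

As $r(p)\le K\rho$, we get $x\in B(\Phi(p),(1-\delta)r(\Phi(p)))$ with $\delta=\tau\lambda/(4K)$.

The new cover has at most $N+C_0(2\gamma N+O(1))$ balls. Take $\gamma$ small. □

We next define the *survey* for a tolerance $\varepsilon\in\{1,\frac12,\frac13,\ldots\}$. Put $k_0=6+\lfloor d^{-1}\log_2\ln(3/\varepsilon)\rfloor$, and start with all dyadic cubes of side $2^{-k_0}$. At level $k$, where $h=2^{-k}$, evaluate $f$ at the vertices of the current cubes, and let $\varphi_k$ be the best value of this survey so far. If $h/k>\varepsilon$, subdivide each current cube which has a vertex of value at least $\varphi_k-h/k$. The resulting subcubes are current at the next level. Stop when no cube is subdivided.

Let $\varphi$ be the best value of the survey. Let $\hat f$ be the multilinear interpolant on the undivided cubes, with a fixed choice on common faces. Put

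$$\rho_\varepsilon=(1-1/k_0)(\varphi+\varepsilon-\hat f).$$

Since $\hat f\le\varphi$, we have $\rho_\varepsilon\ge\varepsilon/2$. Let $\mathcal B(\varepsilon)$ be a cover of $X$ by the least possible number of balls $B(p,\rho_\varepsilon(p))$. Finding it requires no further evaluation.

LEMMA 6. *For small $\varepsilon$,*

$$(1-2/k_0)\,r\le\rho_\varepsilon\le\varphi+\varepsilon-f\le r. \tag{11}$$

*Moreover $|\mathcal B(\varepsilon)|=(1+o(1))N$, and the surveys for all tolerances down to $\varepsilon$ use $o(N)$ distinct points in total.*

*Proof.* For small $\varepsilon$, the interpolation error on a cube of level $k\ge k_0$ is at most $Ch^{1+\alpha}\le h/k^3$. A multilinear function attains its maximum on a cube at a vertex. So a current cube which contains a maximizer has a vertex of value at least $f^*-h/k^3$, and is subdivided as long as $h/k>\varepsilon$. Hence $f^*-\varphi_k\le h/k^3$ at every level, and $f^*-\varphi\le\varepsilon/k_0^2$.

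On an undivided cube, either $\varepsilon\ge h/k$ or $g\ge h/k-h/k^3$. Thus $r\ge h/(2k)$ and $|\hat f-f|\le2r/k_0^2$. Both $\varphi+\varepsilon-\hat f$ and $\varphi+\varepsilon-f$ are therefore within $3r/k_0^2$ of $r$. As $k_0\ge6$, (11) follows. Lemma 5 then gives the size of $\mathcal B(\varepsilon)$.

The initial grids contain $O(\ln(1/\varepsilon))$ points in total. Apart from a fixed finite number of early surveys, any cube subdivided for a tolerance $\varepsilon'\ge\varepsilon$ satisfies

$$\min_Q r_\varepsilon\le h/k+h/k^3+\varepsilon'\le3h/k .$$

For each fixed $\lambda$ there are at most $D_\lambda+O(1)$ such cubes. Lemma 4 completes the proof. □

The algorithm has one integer parameter $J\ge2$, and stores all values of $f$.

NESTED COVER ALGORITHM

*Initialization*

$j\leftarrow1$; carry out the survey for tolerance 1;

*Successive covers*

For $i=0,1,2,\ldots$ do

  While $|\mathcal B(1/j)|<e^{i/J}$ do $j\leftarrow j+1$; carry out the survey for $1/j$ EndWhile;

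  $\varepsilon_i\leftarrow1/j$; $\mathcal B_i\leftarrow\mathcal B(\varepsilon_i)$;

  if $i\ge2J^2$ then select $\mathcal B'_{i-2J^2}$ by Lemma 3 and evaluate $f$ at its centres endif

EndFor.

After every $J$ evaluations, one step of a separate run of Piyavskii's algorithm is inserted. The stopping test uses all known values.

*Proof of Theorem 4.* The surveys use infinitely many points, so Piyavskii's algorithm is advanced indefinitely. This ensures stopping for every $f$ satisfying (2).

Let $f\in\mathcal S$. Since $r_{1/(j+1)}\ge\frac j{j+1}r_{1/j}$, Lemma 5 gives $N(1/(j+1))\sim N(1/j)$. With Lemma 6 it follows that

$$|\mathcal B_i|\sim N(\varepsilon_i)\sim e^{i/J}.$$

By (11) and Lemma 1, the hypotheses of Lemma 3 hold.

Let $\varepsilon_i\le\varepsilon<\varepsilon_{i-1}$, with $i$ large. By (11) and Lemma 3(a), we have an $\varepsilon$-certificate once $\mathcal B'_{i+J-1}$ is exhausted. The surveys made until then cost $o(N(\varepsilon_{i+J+2J^2}))=o(e^{i/J})$ evaluations. As in (4), the selected centres cost at most $(1+6/J+o(1))e^{1+i/J}$. On the other hand, $n_B(\varepsilon)\ge N(\varepsilon_{i-1})\sim e^{(i-1)/J}$. Including the inserted steps, the limiting ratio is at most

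$$(1+1/J)(1+6/J)\,e^{1+1/J},$$

which is below $e+\eta$ for large $J$. □

## 5. The Univariate Case

For $d=1$ a lower ratio is possible, and Piyavskii's algorithm needs only a small change. As in [5], the part of $F$ between successive evaluation points $u<v$ is called a *tooth*. Its height is $f^*+(v-u-g(u)-g(v))/2$.

Fix $\theta\in(\frac13,\frac12)$ with $\ln\theta/\ln(1-\theta)$ irrational. Algorithm $A_\theta$ evaluates $f$ at 0 and 1. It then repeatedly takes the highest tooth and evaluates $f$ at $u+\theta(v-u)$. On a constant function this is the splitting procedure of Kakutani [8]. Put $E=-\theta\ln\theta-(1-\theta)\ln(1-\theta)$.

THEOREM 5. *Let $d=1$. Algorithm $A_\theta$ stops for every $\varepsilon>0$ and every $f$ satisfying* (2). *For $f\in\mathcal S$,*

$$\limsup_{\varepsilon\to0}\ n_{A_\theta}(\varepsilon)/n_B(\varepsilon)\le1/E .$$

*Proof.* All bases of teeth belong to a fixed binary tree of intervals. Only intervals longer than $2\varepsilon$ are split before stopping, which proves the first claim.

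Let $f\in\mathcal S$ and $0<\eta<1/2$. Consider a tooth over a maximizer at which $f'=0$, and let $\ell$ be the length of its base. Its height is at least $f^*+(1-\kappa)\ell/2$. Hence $\ell\to0$ as the algorithm proceeds, and $f^*-f_{\rm opt}=o(\ell)=o(\max F-f^*)$. So after a number of steps independent of $\varepsilon$, every tooth split before stopping is higher than $f^*+(1-\eta)\varepsilon$. Its base $I$ then satisfies

$$|I|>2(1-\eta)r_I,\qquad\text{where } r_I=\min_Ir .$$

Call such intervals of the tree *long*. We must count them.

Let $e^sZ(s)$ be the number of intervals of the tree longer than $e^{-s}$. Then

$$Z(s)=e^{-s}\mathbf 1_{s>0}+\theta Z(s+\ln\theta)+(1-\theta)Z(s+\ln(1-\theta)).$$

The key renewal theorem [4, Section XI.1] states that the solution of a nonarithmetic renewal equation with a directly Riemann integrable forcing term tends to the integral of that term divided by the mean step. Thus $Z(s)\to1/E$. Consequently, for large $K$, an interval $I$ of the tree with $|I|/t\ge K/12$ contains at most $(1+\eta)|I|/(tE)$ intervals of the tree longer than $t$.

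Partition $[0,1]$ into the maximal intervals $I$ of the tree with $|I|\le Kr_I$. For small $\varepsilon$ each has a parent $I'$, and $Kr_{I'}<|I'|\le3|I|$. It follows that $r\le7|I|$ on $I$, so $\int_Idx/r\ge1/7$. Each $I$ contains at most $C(K)$ long intervals.

Put $\gamma=\eta/K$ and $W=\{|f'|\ge\gamma/2\}$. The maximizers in the compact set $W$ are sharp. Hence $\int_Wdx/r=O(\ln(1/\varepsilon))$, which is $o(N)$ by Lemma 4. If $|f'|>\gamma$ somewhere on $I'$, then either $I\subset W$ or $|I|$ is bounded below. There are therefore only $o(N)$ such intervals in the partition.

For every other $I$ we have $r_I\le6|I|/K$, and $r\le(1+\eta)r_I$ on $I$. Thus $\int_Idx/(2r)\ge K/24$, and $I$ contains at most

$$\frac{(1+\eta)^2}{(1-\eta)E}\int_I\frac{dx}{2r}$$

long intervals. The ancestors of the intervals of the partition are fewer than these intervals. Altogether,

$$n_{A_\theta}(\varepsilon)\le\Big(\frac{(1+\eta)^2}{(1-\eta)E}+\frac{24}K\Big)\int_0^1\frac{dx}{2r}+o(N).$$

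Finally, consider a cover realizing $N$. On a sufficiently small ball not contained in $W$ we have $|f'|\le\gamma$, so the integral of $1/(2r)$ over it is at most $1/(1-\gamma)$. On the larger balls $r$ is bounded below, by (3). Hence $\int_0^1dx/(2r)\le N/(1-\gamma)+o(N)$. Letting $K\to\infty$ and $\eta\to0$ completes the proof. □

COROLLARY 1. *Let*

$$R=\inf_A\ \sup_{f\in\mathcal S}\ \limsup_{\varepsilon\to0}\ \frac{n_A(\varepsilon)}{n_B(\varepsilon)},$$

*where $A$ ranges over the deterministic tolerance-free algorithms. Then $R\le e$ for every norm and dimension. For the maximum norm and $d\ge2$, $R=e$. For $d=1$, $R=1/\ln2$.*

*Proof.* The first two statements follow from Theorems 4 and 2, since $-\kappa x_d\in\mathcal S$ for $d\ge2$. For $d=1$, Theorem 5 with $\theta\to1/2$ gives $R\le1/\ln2$.

Conversely, for any sequence in $[0,1]$, the covering radius $\delta_n$ of the first $n$ points satisfies $\limsup n\delta_n\ge1/\ln4$ [11, Theorem 6.7]. On a constant function, $n_B(\varepsilon)=\lceil1/(2\varepsilon)\rceil$, and $n_A(\varepsilon)>n$ whenever $\varepsilon<\delta_n$. Hence $R\ge1/\ln2$. □

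The exact value of $R$ for the Euclidean norm and $d\ge2$ is left open, as the functions of Theorem 3 are not smooth.
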